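\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\setlist[enumerate]{label=$\roman*)$}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Id}{\mathbf{1}}
\newcommand{\ES}{\mathrm{ES}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\s}{\mathbf{s}}
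\newcommand{\z}{\mathbf{z}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\Pcx}{P_{\mathrm{cx}}}
\newcommand{\Pfit}{P_{\mathrm{fit}}}
\newcommand{\Pcoh}{P_{\mathrm{coh}}}
\newcommand{\Psc}{P_{\mathrm{sc}}}

\title{The Price of Marginal Fairness:\\ Fair Risk Measures on Large Portfolios}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines when a convex risk measure can be \textit{marginally fair} on a large insurance portfolio, that is, insensitive to distributional perturbations of protected attributes, and how much it must then charge. We first prove a universality theorem. As the portfolio grows, the sensitivities of convex risk measures approach those of mixed exponential premiums, even if the risk measure is chosen anew for each portfolio size. Losses may share a systematic factor and may be bounded, light-tailed or lognormal. The theorem gives exact formulas for the least price of fairness, at every tolerance for residual sensitivity. We then show that, when the tariff contains proxies for the protected attribute, there are only two ways to be fair short of charging the maximal loss. One is to reweight the systematic scenarios so that the protected groups have equal expected losses. The other is to apply an exponential premium at a risk aversion for which the groups have equal moment generating functions. Both remove the influence of the demographic mix exactly, not only to first order. For independent policies with unequal group means, a coherent risk measure that is fair on all large portfolios must charge the maximal loss.
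\end{abstract}

\noindent\textbf{Keywords.} Fairness, discrimination, convex risk measures, sensitivity, exponential premium, Esscher transform

\section{Introduction}
Anti-discrimination rules in insurance apply to the premium that is charged, and a premium contains a risk margin as well as an expected loss. Leaving a protected attribute out of the tariff does not remove its influence, because the loss distribution in a rating cell still depends on the mix of protected groups in that cell \cite{Lindholm,Pope}. Huang and Pesenti \cite{HP} proposed to remove this influence by changing the risk measure. They call a decision rule marginally fair if its derivative along a distributional perturbation of the protected attribute is zero, and they construct such rules by correcting the weight function of a distortion risk measure. The corrected weight, however, depends on the protected attribute, can be negative, and need not integrate to one. In general it does not define a monotone and cash additive functional of the loss distribution, as a capital requirement should. This raises our first question: \textit{When does a marginally fair convex risk measure exist?}

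Risk margins are not set one policy at a time. An insurer measures the risk of its whole portfolio, and the cost of a policy is the amount by which it raises that risk. For the usual risk measures, diversification drives the cost of an independent policy to its expected loss, which is the unaware price that fairness is meant to correct. A fair risk measure must therefore forgo part of the diversification benefit. This raises our second question: \textit{What is the least that a marginally fair risk measure can charge on a large portfolio?}

We answer both questions for portfolios whose losses are independent given a systematic scenario. Our contributions are as follows.
\begin{enumerate}
\item \textit{A universal form for sensitivities.} For any sequence of convex risk measures whose capital grows at most linearly, every limit point of the sensitivities is the sensitivity of a mixed exponential premium, and all of these occur (Theorem~\ref{thm:univ} and Proposition~\ref{prop:attain}). No additivity is assumed.

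\item \textit{The price of marginal fairness.} We characterize when fair rules exist and find the least they can charge (Theorem~\ref{thm:price}). It is a mixed exponential premium for one convex risk measure, a mixed Esscher premium for coherent risk measures refitted to each portfolio, and a mixture of scenario means and the maximal loss for one coherent risk measure.

\item \textit{A classification in the presence of proxies.} If some covariate changes the demographic mix without changing the risk of any group, the fair mixtures can be listed (Theorem~\ref{thm:proxy}). For independent unbounded losses $Y$, with protected covariates $\D$ and non-protected covariates $\X$, fairness is possible if and only if the expected value is already fair or
\begin{equation}\label{eq:intro}
\E[e^{aY}\,|\,\D,\X]=\E[e^{aY}\,|\,\X]
\end{equation}
for some $a>0$ with $\E[Ye^{aY}]<\infty$. When the expected value is unfair, the cheapest fair price is the exponential premium at the smallest such $a$.
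\end{enumerate}

\subsection{Related works}
The closest works are \cite{HP} and \cite{MP}, both of which price a single policy and build on differential sensitivity analysis \cite{TM}. The first changes the weight function. The second keeps the weight function and changes the probability measure, by a density that depends on the protected attribute. Discrimination-free pricing \cite{Lindholm,Pope} also alters the distribution of the covariates, and \cite{HWW} studies trade-offs between risk adequacy, capital and group criteria for tariffs built from given benchmark prices. In contrast, we keep the loss distribution fixed, range over all convex risk measures, and obtain conditions that are necessary as well as sufficient.

Exponential premiums and their mixtures are classically characterized by additivity for independent risks \cite{Gerber,GKLT}. Mu, Pomatto, Strack and Tamuz \cite{MPST} show that every monotone additive statistic of bounded random variables is such a mixture, and the Esscher premium arises from market equilibrium in \cite{Buhlmann}. Here the same objects appear without an additivity axiom or a utility function. The premium per policy in a growing pool is studied for a fixed risk measure in \cite{FK,KLS,Nendel}. Those results concern the level of the premium. We need its derivatives, and we need them uniformly in the risk measure, since a fair risk measure may be fitted to the portfolio and may look arbitrarily far into the tail.

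Two ideas in the proofs are borrowed. That conditioning on a large sum tilts each summand exponentially is the Gibbs conditioning principle \cite{VCC,Csiszar}, and we use Csisz\'ar's entropy argument for it. Exponential tilts are also familiar in tail allocation; see, e.g., \cite{MF}. Comparing risk-averse risk measures through Expected Shortfall at all levels is the viewpoint of \cite{MW}.

\subsection{Road map}
Section~\ref{sec:setup} describes the risk measures and the portfolio. Section~\ref{sec:mf} defines marginal fairness and states the universality theorem. Section~\ref{sec:achieve} derives the price of fairness, and Section~\ref{sec:proxy} classifies the fair rules when proxies are present. Section~\ref{sec:num} is a numerical study and Section~\ref{sec:concl} concludes. Appendix~\ref{app:ex} gives details on the examples, Appendix~\ref{app:aux} contains auxiliary results, and the main results are proved in Appendix~\ref{app:proofs}.

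\section{Decision-making on large portfolios}\label{sec:setup}

\subsection{Convex risk measures}
Let $(\Omega,\mathcal F,\P)$ be an atomless probability space and $L^1$ its integrable random variables (rvs). Systematic risk is described by a \textit{scenario} $\Theta$ that takes finitely many values $j$, each with positive probability. A single scenario is allowed. We write $\P_j$ and $\E_j$ for probability and expectation given $\Theta=j$, and $\breve F_{Z|j}$ for the quantile function of $Z$ under $\P_j$. The Expected Shortfall (ES) in scenario $j$ is
\[
\ES^j_\alpha(Z):=\frac1{1-\alpha}\int_\alpha^1\breve F_{Z|j}(u)\,\diff u,\qquad \alpha\in[0,1).
\]

\begin{definition}[Convex risk measure]\label{def:rm}
A convex risk measure is a convex map $\rho\colon L^1\to(-\infty,\infty]$ with $\rho(0)=0$ that is
\begin{enumerate}
\item \textit{cash additive}: $\rho(Z+c)=\rho(Z)+c$ for $c\in\R$; and
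\item \textit{risk averse}: $\rho(Z)\le\rho(Z')$ whenever $\ES^j_\alpha(Z)\le \ES^j_\alpha(Z')$ for all $j$ and $\alpha$.
\end{enumerate}
It is \textit{coherent} if it is also positively homogeneous.
\end{definition}

Risk aversion is monotonicity in the increasing convex order, scenario by scenario. The class contains all normalized, lower semicontinuous, law-invariant convex risk measures in the usual sense \cite{BM,FSv}, in particular all coherent distortion risk measures. It also contains rules that treat the scenarios differently, such as averages and maxima of scenario-wise ES \cite{WZ}.

\subsection{The portfolio}
A \textit{block} is a finite list of policies $r$, for instance one from each rating cell. Policy $r$ has fixed non-protected covariates, a random protected attribute $D_r$, and an integrable loss $Y_r\ge0$. As in \cite{HP}, decisions are thus conditional on the non-protected covariates only. The loss of a block is $T:=\sum_rY_r$. The portfolio consists of $n$ blocks that are independent and identically distributed (i.i.d.) given $\Theta$, and its loss is
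\[
S_n:=T_1+\dots+T_n,\qquad T_1=T.
\]
Dependence within a block is arbitrary. The following assumption is in force throughout.

\begin{assumption}[Losses]\label{asm:loss}
There is $b\in(0,\infty]$ such that in every scenario $j$:
\begin{enumerate}
\item the support of $T$ is the interval $[0,b]\cap\R$;
\item for all $\kappa>1$ and $\eta>0$, $\P_j(T>\kappa y)\le\eta\,\P_j(T>y)$ for all large $y$;
\item the set $\{a>0\,|\,\E_j[Te^{aT}]<\infty\}$ is open, possibly empty.
\end{enumerate}
\end{assumption}

\begin{example}[Common loss models]\label{ex:models}
Assumption~\ref{asm:loss} holds for gamma, compound Poisson--gamma (Tweedie), inverse Gaussian, Weibull and lognormal losses, and it is preserved by finite mixtures and independent sums. It also holds for any loss with support $[0,\infty)$ once a policy limit is applied. It excludes uncapped power tails; see Example~\ref{ex:pareto}.
\end{example}

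The insurer may use a different risk measure for each portfolio size. We ask only that the capital per block stays bounded, also after a small inflation of all claims.

\begin{definition}[Viability]\label{def:viable}
A sequence $(\rho_n)$ of convex risk measures, indexed by an infinite set of integers, is viable if $\sup_n\rho_n(\lambda S_n)/n<\infty$ for some $\lambda>1$. A single $\rho$ is viable if the constant sequence is.
\end{definition}

Viability is automatic for bounded losses. For coherent risk measures it just says that $\rho_n(S_n)/n$ is bounded.

\section{Marginal fairness and limiting sensitivities}\label{sec:mf}
We consider $m$ distributional perturbations of the first block. Perturbation $i$ is given by likelihood ratios $L_{i,\delta}$, for $\delta$ near $0$, that are functions of $\Theta$ and the first block and satisfy
\[
\E_j[L_{i,\delta}]=1\quad\text{for all } j,\qquad L_{i,\delta}=1+\delta s_i+o(\delta)\quad\text{in } L^\infty.
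\]
The \textit{score} $\s:=(s_1,\dots,s_m)$ is then bounded, and $\E_j[\s]=0$. For fairness, $L_{i,\delta}$ is a function of a protected attribute, which may be of any type. Every differentiable change of the positive probabilities of a categorical attribute has this form. We denote by $S_n^{i,\delta}$ any rv whose law in each scenario $j$ is that of $S_n$ under $L_{i,\delta}\,\diff\P_j$. The next definition is that of \cite{HP}, applied to the portfolio.

\begin{definition}[Marginal fairness]
Let $\rho(S_n)<\infty$. The sensitivity of $\rho$ at $S_n$ is the vector $\partial\rho(S_n)\in\R^m$ with components
\[
\partial_i\rho(S_n):=\lim_{\delta\to0}\frac{\rho(S_n^{i,\delta})-\rho(S_n)}{\delta},
\]
provided these two-sided limits exist. For $\tau\ge0$, we call $\rho$ \textit{$\tau$-fair} at $S_n$ if the sensitivity exists and $|\partial\rho(S_n)|\le\tau$. It is \textit{marginally fair} at $S_n$ if it is $0$-fair.
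\end{definition}

This is a condition on individual premiums. If policy $r$ is conditionally independent of the others and only $D_r$ is perturbed, then $\partial_i\rho(S_n)$ is the sensitivity of the incremental premium $\rho(S_n)-\rho(S_n-Y_r)$.

Let $\A$ be the set of pairs $(j,a)$ with $a\in[0,\infty)$ and $\E_j[Te^{aT}]<\infty$, together with the pairs $(j,\infty)$ if $b<\infty$. For $0<a<\infty$ define
\begin{equation}\label{eq:KGz}
K(j,a):=\frac1a\log\E_j[e^{aT}],\qquad G(j,a):=\frac{\E_j[Te^{aT}]}{\E_j[e^{aT}]},\qquad \z(j,a):=\frac{\E_j[\s\,e^{aT}]}{a\,\E_j[e^{aT}]}.
\end{equation}
These are the exponential premium of a block, its Esscher premium, and the sensitivity of the exponential premium. At $a=0$ we set $K=G=\E_j[T]$ and $\z=\E_j[\s T]$. At $a=\infty$ we set $K=G=b$ and $\z=0$. Both premiums increase in $a$, and $G>K$ for $0<a<\infty$. Let $\M$ be the set of finitely supported probability measures on $\A$, and write $\mu(f):=\int f\,\diff\mu$.

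\begin{theorem}[Universality]\label{thm:univ}
Let $(\rho_n)$ be viable, with $\lambda$ as in Definition~\ref{def:viable}, and let the sensitivities $\partial\rho_n(S_n)$ exist. Then there are $\mu\in\M$ and a subsequence along which
\begin{equation}\label{eq:u0}
\partial\rho_n(S_n)\longrightarrow\mu(\z)
\end{equation}
and
\begin{align}
\liminf\ \frac{\rho_n(\lambda S_n)-\rho_n(S_n)}{(\lambda-1)\,n}&\ \ge\ \mu(G),\label{eq:u1}\\
\liminf\ \big\{\rho_n(S_{n+1})-\rho_n(S_n)\big\}&\ \ge\ \mu(K),\label{eq:u2}\\
\liminf\ \big\{\rho_n\big(\tfrac n{n-1}S_{n-1}\big)-\rho_n(S_n)\big\}&\ \ge\ \mu(G-K).\label{eq:u3}
\end{align}
\end{theorem}

The content of Theorem~\ref{thm:univ} is that a single measure $\mu$ governs all $m$ sensitivities and three marginal costs. Scaling up the existing business costs at least the Esscher premium, by \eqref{eq:u1}. Writing a new block costs at least the exponential premium, by \eqref{eq:u2}. Concentrating the same volume in one block fewer costs at least their difference, by \eqref{eq:u3}.

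For the converse, let $\mu\in\M$ and define
\begin{align*}
\rho_\mu(Z)&:=\int_\A\frac1a\log\E_j[e^{aZ}]\,\mu(\diff j,\diff a),\\
\rho_{\mu,n}(Z)&:=\int_\A\int_0^1\breve F_{Z|j}(u)\,\gamma_{j,a,n}(u)\,\diff u\,\mu(\diff j,\diff a),\qquad
\gamma_{j,a,n}(u):=\frac{\exp\big(a\breve F_{S_n|j}(u)\big)}{\E_j[e^{aS_n}]}.
\end{align*}
In both, the $\mu$-integrand is $\E_j[Z]$ at $a=0$ and the $\P_j$-essential supremum of $Z$ at $a=\infty$. The first is a mixed exponential premium. The second is a mixture of distortion risk measures whose weights are fitted to $S_n$.

\begin{proposition}[Attainability]\label{prop:attain}
For every $\mu\in\M$ and every $n$, $\rho_\mu$ is a viable convex risk measure, $\rho_{\mu,n}$ is coherent, and
\[
\rho_\mu(S_n)=n\,\mu(K),\qquad\rho_{\mu,n}(S_n)=n\,\mu(G),\qquad\partial\rho_\mu(S_n)=\partial\rho_{\mu,n}(S_n)=\mu(\z).
\]
\end{proposition}

\begin{remark}[Pathwise perturbations]\label{rem:path}
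A continuous attribute can also be perturbed by moving its values. Suppose that $b=\infty$ and that perturbation $i$ replaces $T$ by $T+\delta V+o(\delta)$ in $L^\infty$, where $V$ is a bounded function of $\Theta$ and the first block. Then Theorem~\ref{thm:univ}, Proposition~\ref{prop:attain} and Theorem~\ref{thm:price} below hold with $z_i(j,a):=\E_j[Ve^{aT}]/\E_j[e^{aT}]$.
\end{remark}

\section{Achieving marginal fairness}\label{sec:achieve}
The search for a fair risk measure now reduces to linear programs in $\mu$. Let $\M_\tau:=\{\mu\in\M\,|\,|\mu(\z)|\le\tau\}$ and, with $\inf\emptyset=\infty$, define
\begin{gather*}
\Pcx(\tau):=\inf_{\mu\in\M_\tau}\mu(K),\qquad\qquad \Pfit(\tau):=\inf_{\mu\in\M_\tau}\mu(G),\\
\Pcoh(\tau):=\inf\big\{\mu(K)\,\big|\,\mu\in\M_\tau,\ \mu(0<a<\infty)=0\big\}.
\end{gather*}

\begin{theorem}[Price of marginal fairness]\label{thm:price}
Let $\tau\ge0$. A viable sequence with each $\rho_n$ being $\tau$-fair at $S_n$ exists if and only if $\M_\tau\neq\emptyset$. Moreover:
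\begin{enumerate}
\item If one viable convex risk measure $\rho$ is $\tau$-fair at $S_n$ for all large $n$, then
\[
\liminf_{n\to\infty}\rho(S_n)/n\ge\Pcx(\tau).
\]
\item If the risk measure is coherent and may be refitted to each portfolio, then
\[
\lim_{n\to\infty}\ \inf\big\{\rho(S_n)/n\,\big|\,\rho\text{ coherent and $\tau$-fair at }S_n\big\}=\Pfit(\tau).
\]
\item If one coherent risk measure $\rho$ is $\tau$-fair at $S_n$ for all large $n$, then
\[
\rho(S_n)/n\ge\Pcoh(\tau)\qquad\text{for every }n\ge1.
\]
\end{enumerate}
The bounds in i) and iii) are the best possible. If one of them is infinite, no such $\rho$ exists.
\end{theorem}

Thus, if fairness can be achieved at all, then one fixed mixed exponential premium achieves it at every portfolio size. Varying $\tau$ traces the frontier between price and sensitivity, which is informative also when exact fairness is impossible. Part \textit{iii)} has a simple explanation. A coherent risk measure that puts weight on $0<a<\infty$ has, by \eqref{eq:u3}, a price per block that falls by order $1/n$ at step $n$. This cannot continue, since the harmonic series diverges.

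The next example shows that the tail condition in Assumption~\ref{asm:loss} cannot be dropped.

\begin{example}[Power tails]\label{ex:pareto}
Take one scenario and one policy per block, with $D\sim Ber(p)$ perturbed to $Ber(p+\delta)$. Let $Y$ be uniform on $(0,2)$ given $D=0$, and let $\P(Y>y\,|\,D=1)=(1+y)^{-3}$. The only exponent in $\A$ is $a=0$, where $\z=-1/2$, so that $\Pfit(0)=\infty$. Yet for every $n$, a mixture of the mean and one ES is marginally fair at $S_n$ and charges at most $1+2p$ per policy; see Appendix~\ref{app:ex}.
\end{example}

\section{Marginal fairness with proxy covariates}\label{sec:proxy}
A proxy, such as a postal code, changes the demographic mix without changing the risk of any group. In this section we specialize to tariffs with proxies and to a protected attribute with finitely many values $d\in\mathcal D$. Several attributes are covered by letting $d$ range over their combinations.

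\begin{assumption}[Proxies]\label{asm:proxy}
In every scenario the pairs $(D_r,Y_r)$ are independent, and $D_r$ has a strictly positive probability vector $p_r$ that does not depend on the scenario. The policies are partitioned into \textit{risk classes}. Within a class, the law of $Y_r$ given $(D_r,\Theta)$ is the same for all $r$, and the vectors $p_r$ span $\R^{\mathcal D}$. There is one perturbation for each pair $(r,d)$, and it moves $p_r$ towards $d$:
\[
L_{(r,d),\delta}=1+\delta\big(\Id_{\{D_r=d\}}/p_r(d)-1\big).
\]
\end{assumption}

For a binary attribute, the spanning condition asks only that each class contain two cells with different mixes.

\begin{theorem}[Fair rules under proxies]\label{thm:proxy}
Under Assumption~\ref{asm:proxy}, $\M_0$ is the convex hull of the following measures.
\begin{enumerate}
\item \textup{Equalizing scenario weights:} $\sum_jq_j\delta_{(j,0)}$, where $q$ is a probability vector such that, for every $r$, $\sum_jq_j\,\E_j[Y_r\,|\,D_r=d]$ does not depend on $d$.
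\item \textup{Equalizing exponents:} $\delta_{(j,a)}$, where $(j,a)\in\A$, $0<a<\infty$ and, for every $r$, $\E_j[e^{aY_r}\,|\,D_r=d]$ does not depend on $d$.
\item \textup{The maximal loss:} $\delta_{(j,\infty)}$, if $b<\infty$.
\end{enumerate}
Let $\Psc$ be the infimum of $\sum_jq_j\E_j[T]$ over the weights in i), and let $\mathcal E$ be the set of pairs in ii). Then
\[
\Pcoh(0)=\min\{\Psc,b\},\quad\Pcx(0)=\min\big\{\Psc,\inf_{\mathcal E}K,b\big\},\quad\Pfit(0)=\min\big\{\Psc,\inf_{\mathcal E}G,b\big\}.
\]
For $\mu\in\M_0$, the value $\rho_\mu(S_n)$ is the same for all strictly positive mixes $(p_r)$.
\end{theorem}

Without proxies, positive and negative sensitivities at different exponents can cancel. Proxies rule this out, because the exponential premium is concave in the demographic mix. The last statement shows that exact fairness costs no more than marginal fairness: the least price $\Pcx(0)$ is already that of rules which do not depend on the mix at all.

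The conclusions are strongest without systematic risk. We then drop $j$ from the notation, and $\mathcal E$ is the set of solutions of \eqref{eq:intro}.

\begin{corollary}[Independent policies]\label{cor:indep}
Let Assumption~\ref{asm:proxy} hold with one scenario, and let $\E[Y_r\,|\,D_r=d]$ depend on $d$ for some $r$.
\begin{enumerate}
\item Let $b=\infty$. A viable marginally fair sequence exists if and only if $\mathcal E\ne\emptyset$. In that case $\mathcal E$ has a least element $a^*$, and
\[
\Pfit(0)=G(a^*)>\Pcx(0)=K(a^*)\ge\sum_r\max_d\E[Y_r\,|\,D_r=d]>\E[T].
\]
\item If $b=\infty$, no coherent risk measure is marginally fair at $S_n$ for all large $n$. If $b<\infty$, every such risk measure satisfies $\rho(S_n)=nb$ for all $n$.
\item Let $b=\infty$ and $\mathcal E=\{a^*\}$, and let $(\rho_n)$ be viable and marginally fair. Then its sensitivity to any further perturbation with bounded score, if it exists, converges to that of the exponential premium with risk aversion $a^*$.
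\end{enumerate}
\end{corollary}

By \textit{i)}, the fair risk margin does not diversify away, and it lifts the price to at least that of the most expensive group. By \textit{iii)}, fairness fixes the insurer's risk aversion, and with it the response to information that has nothing to do with the protected attribute.

\section{Numerical study}\label{sec:num}
We consider compound Poisson losses with exponential claim sizes and a binary protected attribute. Group $d$ has claim frequency $\nu_d$ and mean claim size $m_d$, so its exponential premium is $\nu_dm_d/(1-am_d)$ for $a<1/m_d$. Suppose that group $0$ has the larger expected loss and group $1$ the larger claims. Then there is exactly one equalizing exponent,
\[
a^*=\frac{\nu_0m_0-\nu_1m_1}{m_0m_1(\nu_0-\nu_1)},\qquad\text{with common premium}\qquad\frac{m_0m_1(\nu_0-\nu_1)}{m_1-m_0}.
\]
We take $(\nu_0,m_0)=(0.12,1000)$ and $(\nu_1,m_1)=(0.05,2000)$. The expected losses are $120$ and $100$, and $a^*=1/7000$. At $a^*$ the exponential premium is $140$ for both groups, while the Esscher premiums $\nu_dm_d/(1-a^*m_d)^2$ are $163.3$ and $196$. A block has two policies, with shares $0.25$ and $0.75$ of group $1$. Table~\ref{tab:prices} lists the prices given by Corollary~\ref{cor:indep}.

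\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
\textbf{Decision rule}&\textbf{Price per block}&\textbf{Loading}\\
\midrule
Expected value (not fair)&220&0\%\\
Cheapest fair convex risk measure&280&27\%\\
Cheapest fair coherent risk measures, refitted&359.3&63\%\\
One fair coherent risk measure&none exists&--\\
\bottomrule
\end{tabular}
\caption{Large-portfolio prices for independent policies.}\label{tab:prices}
\end{table}

Further risk classes that multiply both frequencies by a common factor leave $a^*$ unchanged, so the same exponential premium stays fair. A class in which all claim sizes are doubled has exponent $a^*/2$. Each class can then be priced fairly on its own, but no viable convex risk measure is fair on large portfolios that contain both.

Systematic risk can lower the price. Return to one class, and add a second scenario in which $\nu_1=0.08$, so that the expected losses are $120$ and $160$. The weights $q=(2/3,1/3)$ equalize the groups, and the second scenario has no equalizing exponent. By Theorem~\ref{thm:proxy}, all three least prices equal $240$.

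\section{Conclusions}\label{sec:concl}
On large portfolios, convex risk measures have the sensitivities of mixed exponential premiums. This settles when marginal fairness can be achieved within the class, and at what price. With proxies in the tariff, an insurer that charges less than the maximal loss can be fair only by repricing systematic risk or by loading diversifiable risk at an equalizing exponent. When neither is available, it must tolerate some sensitivity or leave the class, for example through the protected-attribute-dependent adjustments of \cite{HP,Lindholm,MP}.

The results have limitations. They rely on convexity, so they do not cover Value-at-Risk or signed distortion weights. They allow finitely many scenarios and exclude uncapped power tails, where the conclusion can fail. Finally, they give no rate of convergence, and the portfolio size at which the limit becomes accurate may be large for skewed losses.

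\appendix
\section{Additional details on examples}\label{app:ex}

\subsection*{Example~\ref{ex:models}}
For the listed distributions other than the lognormal, $-\log\P(T>y)\sim cy^k$ with $c,k>0$, which gives Assumption~\ref{asm:loss}~\textit{ii)}. For the lognormal it follows from Mills' ratio. Conditions \textit{i)} and \textit{iii)}, the case of a policy limit, and stability under mixtures are immediate. For the stability of \textit{ii)} under sums, let $V,W\ge0$ be independent and satisfy it, and put $x_W:=\max\{\kappa y/2,\kappa y-W\}$. Since $x_W/\kappa\ge y-W$, conditioning on $W$ gives $\P(V>x_W)\le\eta\,\P(V+W>y)$ for large $y$. Hence
\[
\P(V+W>\kappa y)\le\P(V>x_W)+\P(W>x_V)\le2\eta\,\P(V+W>y).
\]

\subsection*{Example~\ref{ex:pareto}}
Fix $n$ and let $t$ be the $\alpha$-quantile of $S_n$. By dominated convergence, as in the proof of Proposition~\ref{prop:attain}, the sensitivity of $\ES_\alpha$ at $S_n$ is
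\[
\sigma=\frac1{1-\alpha}\int_t^\infty\big\{\P(S_n>y\,|\,D=1)-\P(S_n>y\,|\,D=0)\big\}\,\diff y,
\]
where $D$ belongs to the first policy. Regularly varying tails add under convolution \cite[Section VIII.8]{Feller}. The integrand is therefore asymptotic to $y^{-3}$, and $\P(S_n>y)\sim np\,y^{-3}$. As $\alpha\to1$, we get $\sigma\sim t/(2np)$ and $\ES_\alpha(S_n)\sim3t/2$. Choose $\alpha$ with $\ES_\alpha(S_n)/n\le4p\sigma$, and let $w:=1/(1+2\sigma)$. Then $(1-w)\E+w\,\ES_\alpha$ has sensitivity $-(1-w)/2+w\sigma=0$, and it charges at most $1+4pw\sigma\le1+2p$ per policy.

\section{Auxiliary results}\label{app:aux}
We use four standard facts.
\begin{enumerate}[label=(F\arabic*)]
\item ES is subadditive and comonotone additive, and $\ES_\alpha(Z)\ge\E[\xi Z]$ if $0\le\xi\le1/(1-\alpha)$ and $\E[\xi]=1$. For $Z\ge0$,
\[
\ES_\alpha(Z)=\min_{t\in\R}\Big\{t+\frac{\E[(Z-t)^+]}{1-\alpha}\Big\},
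\]
and any $t$ with $\P(Z>t)\le1-\alpha\le\P(Z\ge t)$ is a minimizer \cite[Chapter 4]{FS}.

\item (Cram\'er's lower bound.) Let the $T_k$ be i.i.d.\ and integrable, let $\Lambda(a):=\log\E[e^{aT}]$, and let $\Lambda^*(y):=\sup_{a\ge0}\{ay-\Lambda(a)\}$. If $y>\max\{x,\E[T]\}$, then $\liminf_n\frac1n\log\P(S_n>nx)\ge-\Lambda^*(y)$. No exponential moment is required \cite[Theorem 2.2.3]{DZ}.

\item If $Q$ is a law on $\R^n$ with identical marginals $Q_1$, the relative entropy satisfies $\KL(Q\|P^{\otimes n})\ge n\,\KL(Q_1\|P)$. Convergence in relative entropy implies convergence in total variation, by Pinsker's inequality; see \cite{Csiszar}.

\item The mean of an integrable random vector in $\R^k$ lies in the convex hull of its range.
\end{enumerate}

Up to and including Lemma~\ref{lem:gibbs}, we fix a scenario and drop $j$. Let $\bar F(y):=\P(T>y)$, and let $\|\s\|$ be the essential supremum of $|\s|$. The support of $S_n$ is an interval starting at $0$. Hence, for $\alpha\in[0,1)$, there is exactly one $t=t_n(\alpha)$ in the support with $\P(S_n>t)\le1-\alpha\le\P(S_n\ge t)$. The function $t_n$ is continuous and tends to $nb$ as $\alpha\to1$.

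For $n\ge2$, choose $\omega\in[0,1]$ such that
\[
\xi:=\frac{\Id_{\{S_n>t\}}+\omega\Id_{\{S_n=t\}}}{1-\alpha}
\]
has mean one, and let
\[
v(y):=\frac{\P(S_{n-1}+y>t)+\omega\,\P(S_{n-1}+y=t)}{1-\alpha},\qquad y\in\R.
\]
The function $v$ is nondecreasing, and $v(T)$ is the conditional expectation of $\xi$ given the first block. Moreover,
\begin{equation}\label{eq:primitive}
\frac{\E[(S_{n-1}+y-t)^+]-\E[(S_{n-1}-t)^+]}{1-\alpha}=\int_0^yv(x)\,\diff x.
\end{equation}
We define the price per block, the incremental price and the sensitivity of ES by
\begin{align}
e_n(\alpha)&:=\ES_\alpha(S_n)/n=\E[Tv(T)],\notag\\
\iota_n(\alpha)&:=\ES_\alpha(S_n)-\ES_\alpha(S_{n-1}),\notag\\
\sigma_n(\alpha)&:=\frac{\E[\s\,(S_n-t)^+]}{1-\alpha}=\int_0^\infty v(y)\,\E[\s\,\Id_{\{T>y\}}]\,\diff y.\label{eq:sigma}
\end{align}
The identity for $e_n$ follows from $\ES_\alpha(S_n)=\E[\xi S_n]$ and symmetry. The one for $\sigma_n$ follows from \eqref{eq:primitive} and $\E[\s]=0$. We also set $e_1(\alpha):=\ES_\alpha(T)$.

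\begin{lemma}\label{lem:bounds}
For all $n\ge2$ and $\alpha\in[0,1)$:
\begin{enumerate}
\item $\iota_n\ge0$ and $e_n-\iota_n=(n-1)(e_{n-1}-e_n)\ge0$.
\item $\iota_n(\alpha)=\max_{x\in\R}\phi(x)$, where $\phi(x):=x-\int_0^xv+\int_0^\infty v\bar F$ is concave.
\item $v\bar F\le1$. For every $\eta>0$ there is $R<\infty$, not depending on $n$ or $\alpha$, with $\int_R^\infty v\bar F\le\eta\,e_n(\alpha)$. In particular, $|\sigma_n(\alpha)|\le\|\s\|\,(R+\eta\,e_n(\alpha))$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textit{i)} Losses are nonnegative, so $\iota_n\ge0$. The mean $S_n/n$ is the average of the $n$ means that leave out one block, so $e_n\le e_{n-1}$ by subadditivity. The identity is algebra.

\textit{ii)} Write $\ES_\alpha(S_n)$ by (F1) at its minimizer $t$, and $\ES_\alpha(S_{n-1})$ by (F1) as a minimum over thresholds $t-x$. Subtracting and using \eqref{eq:primitive} gives $\iota_n=\max_x\{x+\E[\int_0^Tv]-\int_0^xv\}$, and $\E[\int_0^Tv]=\int_0^\infty v\bar F$.

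\textit{iii)} By monotonicity, $v(y)\bar F(y)\le\E[v(T)]=1$. Put $\kappa:=1+\eta/2$, and choose $R>0$ with $\bar F(\kappa y)\le\bar F(y)/(2\kappa)$ for $y\ge R$. For such $y$,
\[
\int_y^\infty\bar F\le\sum_{k\ge0}(\kappa-1)\kappa^ky\,\bar F(\kappa^ky)\le\eta\,y\bar F(y)\le\eta\,\E[T\Id_{\{T>y\}}].
\]
Thus $\int_R^\infty f\bar F\le\eta\,\E[Tf(T)]$ whenever $f$ is a nondecreasing indicator function. Apply this to $f=\Id_{\{v>c\}}$ and integrate over $c>0$. The bound on $\sigma_n$ follows from \eqref{eq:sigma}.
\end{proof}

\begin{lemma}\label{lem:expand}
Fix $n\ge2$ and $i$. As $\delta\to0$, uniformly in $\alpha\in[0,1)$,
\[
\ES_\alpha(S_n^{i,\delta})-\ES_\alpha(S_n)\ge\delta\,\sigma_{n,i}(\alpha)-o(|\delta|)\,e_n(\alpha).
\]
\end{lemma}

\begin{proof}
The ratio $\psi:=\sigma_{n,i}/e_n$ is continuous on $[0,1)$ and tends to $0$ as $\alpha\to1$. For $b=\infty$, the limit follows from Lemma~\ref{lem:bounds}~\textit{iii)} and $e_n(\alpha)\to\infty$. For $b<\infty$, it follows from $|\sigma_n(\alpha)|\le\|\s\|(nb-t_n(\alpha))$. Hence $\psi$ is bounded and uniformly continuous.

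Write $L:=L_{i,\delta}$. Choose $t'$ in the support of $S_n$ and $\omega'\in[0,1]$ such that $\chi:=\Id_{\{S_n>t'\}}+\omega'\Id_{\{S_n=t'\}}$ satisfies $\E[L\chi]=1-\alpha$. Put $\alpha':=1-\E[\chi]$, so that $t'=t_n(\alpha')$. Since $L=1+O(\delta)$, we have $(1-\alpha')/(1-\alpha)=1+O(\delta)$, uniformly in $\alpha$. The function $e_n(\alpha)$ increases and $(1-\alpha)e_n(\alpha)$ decreases in $\alpha$, so also $e_n(\alpha')/e_n(\alpha)=1+O(\delta)$.

In (F1), the threshold $t'$ is optimal for $S_n^{i,\delta}$ and feasible for $S_n$. Using $\E[(S_n-t')^+]\le(1-\alpha')\,n\,e_n(\alpha')$, we obtain
\[
\ES_\alpha(S_n^{i,\delta})-\ES_\alpha(S_n)\ge\frac{\E[(L-1)(S_n-t')^+]}{1-\alpha}\ge\frac{1-\alpha'}{1-\alpha}\,e_n(\alpha')\big\{\delta\psi(\alpha')-o(|\delta|)\big\}.
\]
As $|\alpha'-\alpha|=O(\delta)$, the right-hand side equals $e_n(\alpha)\{\delta\psi(\alpha)+o(\delta)\}$, uniformly in $\alpha$.
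\end{proof}

The next lemma describes ES along an arbitrary sequence of levels.

\begin{lemma}\label{lem:gibbs}
For every $H\in[0,\infty]$ there is $a=a(H)\in[0,\infty]$ with the following property. Let $n\to\infty$ along a subsequence on which $H_n:=-\frac1n\log(1-\alpha_n)\to H$ and $e_n(\alpha_n)$ is bounded. Then $(j,a)\in\A$ and, at the levels $\alpha_n$,
\begin{gather*}
\sigma_n\to\z(a),\qquad\liminf e_n\ge G(a),\\
\liminf\iota_n\ge K(a),\qquad\liminf\,(e_n-\iota_n)\ge G(a)-K(a).
\end{gather*}
\end{lemma}

\begin{proof}
\textit{Step 1: choice of $a$.} Set $a(0):=0$. For $H>0$ let
\[
g:=\min\Big\{b,\ \inf_{a>0}\frac{\Lambda(a)+H}{a}\Big\}.
\]
The function under the infimum is lower semicontinuous, tends to $\infty$ as $a\downarrow0$, and has lower limit at least $b$ as $a\to\infty$. If $g<b$, it therefore has a minimizer in $(0,\infty)$, which we take as $a(H)$. If $g=b$, set $a(H):=\infty$. In both cases $g>\E[T]$.

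\textit{Step 2: if $H>0$, then $\liminf e_n\ge g$.} Let $x<g$ and choose $y$ with $\max\{x,\E[T]\}<y<g$. We claim that $\Lambda^*(y)<H$. If $H=\infty$, this holds because $\Lambda^*(y)\le-\log\P(T\ge y)<\infty$. If $H<\infty$, then $\Lambda^*(y')\le H$ for $y'\in(y,g)$ by the definition of $g$, and the claim follows from convexity and $\Lambda^*(\E[T])=0$. By (F2), $\P(S_n>nx)>e^{-nH_n}=1-\alpha_n$ for large $n$. Hence $e_n\ge t_n(\alpha_n)/n\ge x$.

\textit{Step 3: the limit of $v$.} Write $v_n$ for $v$ at level $\alpha_n$. Let $v^a(y):=e^{ay-\Lambda(a)}$ for $a<\infty$, and let $v^\infty:=0$.

Suppose first that $a<\infty$. Let $Q$ be the law of $(T_1,\dots,T_n)$ under $\xi\,\diff\P$, and let $P_a$ be the law of $T$ under $v^a(T)\,\diff\P$. Since $\log\xi\le nH_n$, (F3) gives
\[
\KL(Q_1\|P_a)\le\tfrac1n\,\E\big[\xi\,(\log\xi-aS_n+n\Lambda(a))\big]\le H_n-a\,e_n+\Lambda(a).
\]
The right-hand side has upper limit at most $0$. This is clear for $H=0$, and for $H>0$ it follows from Step~2 and $ag=\Lambda(a)+H$. Therefore
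\begin{equation}\label{eq:tv}
\E\big[\,|v_n(T)-v^a(T)|\,\big]\to0.
\end{equation}
By Fatou's lemma, $\liminf e_n\ge\E[Tv^a(T)]$. Thus $(j,a)\in\A$ and $\liminf e_n\ge G(a)$. For $y\in(0,b)$, monotonicity places $v_n(y)$ between the conditional means of $v_n(T)$ on $\{y-\eta<T<y\}$ and on $\{y<T<y+\eta\}$, two events of positive probability. Letting $n\to\infty$ with \eqref{eq:tv}, and then $\eta\downarrow0$, shows that $v_n(y)\to v^a(y)$.

Suppose now that $a=\infty$. By Step~2 and the boundedness of $e_n$, we have $b<\infty$ and $e_n\to b=G(\infty)$. The laws $Q_1$ live on $[0,b]$ and have means $e_n$, so they converge weakly to $\delta_b$. For $0<y<y'<b$, it follows that $v_n(y)\,\P(y<T\le y')\le Q_1([0,y'])\to0$. Again $v_n\to v^a$ on $(0,b)$.

\textit{Step 4: conclusion.} By Lemma~\ref{lem:bounds}~\textit{iii)}, the functions $v_n\bar F$ are bounded by one and their tail integrals are uniformly small. Hence $v_n\bar F\to v^a\bar F$ in $L^1(0,\infty)$. By \eqref{eq:sigma},
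\[
\sigma_n\to\int_0^\infty v^a(y)\,\E[\s\,\Id_{\{T>y\}}]\,\diff y=\z(a).
\]
Likewise, the functions $\phi_n$ of Lemma~\ref{lem:bounds}~\textit{ii)} converge pointwise on $(0,b)$ to
\[
\phi^a(x)=\begin{cases}\E[T],&a=0,\\ x+\big(1-e^{ax-\Lambda(a)}\big)/a,&0<a<\infty,\\ x,&a=\infty.\end{cases}
\]
In each case $\sup_{(0,b)}\phi^a=K(a)$, so $\liminf\iota_n\ge K(a)$.

If $0<a<\infty$, then $\phi^a$ has its unique maximum at the interior point $x=K(a)$. The concave functions $\phi_n$ converge locally uniformly on $(0,b)$, and their maximizers eventually lie in a compact neighborhood of that point. Thus $\iota_n\to K(a)$, which gives the last claim. If $a\in\{0,\infty\}$, then $G(a)=K(a)$ and the last claim is Lemma~\ref{lem:bounds}~\textit{i)}.
\end{proof}

The last lemma transfers information from ES to every convex risk measure. We restore the scenario as a superscript.

\begin{lemma}\label{lem:compare}
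Let $\rho$ be a convex risk measure whose sensitivity at $S_n$ exists, where $n\ge2$. Let $Z_k\in L^1$ be finitely many rvs with $\rho(Z_k)<\infty$, and let $c_k\ge0$, $\theta\in\R^m$ and $\eta>0$. Then
\begin{multline*}
\sum_kc_k\big(\rho(Z_k)-\rho(S_n)\big)+\theta\cdot\partial\rho(S_n)\\
\ge\inf_{j,\alpha}\Big\{\sum_kc_k\big(\ES^j_\alpha(Z_k)-\ES^j_\alpha(S_n)\big)+\theta\cdot\sigma^j_n(\alpha)-\eta\,e^j_n(\alpha)\Big\}.
\end{multline*}
\end{lemma}

\begin{proof}
Call the left-hand side $\ell$ and the infimum $\ell'$, which we may assume is finite. By risk aversion, $\rho(Z)$ depends only on the conditional law of $Z$ given $\Theta$. We may therefore replace each rv $Z$ below by $\breve F_{Z|\Theta}(U)$, with one uniform rv $U$ independent of $\Theta$. All of them are then comonotonic in each scenario. With $c:=\sum_kc_k$ and small $\delta>0$, put
\[
W_\delta:=\delta\sum_kc_kZ_k+\frac{1-\delta c}{m}\sum_{i=1}^mS_n^{i,\delta_i},\qquad\delta_i:=\frac{m\theta_i\delta}{1-\delta c}.
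\]
This is a convex combination, so $\rho(W_\delta)\le\rho(S_n)+\delta\ell+o(\delta)$. By comonotone additivity and Lemma~\ref{lem:expand}, for small $\delta$ we have $\ES^j_\alpha(W_\delta)\ge\ES^j_\alpha(S_n)+\delta\ell'$ for all $j$ and $\alpha$. Risk aversion and cash additivity give $\rho(W_\delta)\ge\rho(S_n)+\delta\ell'$. Hence $\ell\ge\ell'$.
\end{proof}

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:univ}]
Let $u_{n,1},u_{n,2},u_{n,3}$ be the quantities under the lower limits in \eqref{eq:u1}--\eqref{eq:u3}, and let $(f_1,f_2,f_3):=(G,K,G-K)$. By risk aversion and Lemma~\ref{lem:bounds}~\textit{i)}, $u_{n,k}\in[0,\infty]$. By viability, $u_{n,1}$ is bounded. Pass to a subsequence on which $u_{n,k}\to u_k\in[0,\infty]$, and let $I:=\{k\,|\,u_k<\infty\}$, so that $1\in I$. For $k\notin I$ there is nothing to prove.

\textit{Step 1: a bound at fixed $n$.} Let $\theta\in\R^m$, $\beta_1>0$ and $\beta_2,\beta_3\ge0$, with $\beta_k=0$ for $k\notin I$. Apply Lemma~\ref{lem:compare} with $\eta=1/n$ to the rvs $\lambda S_n$, $S_{n+1}$ and $\frac n{n-1}S_{n-1}$, with weights $\beta_1/((\lambda-1)n)$, $\beta_2$ and $\beta_3$, omitting those with $k\notin I$. The ES difference for the third rv is $n(e_{n-1}-e_n)\ge e_n-\iota_n$. Hence, for large $n$,
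\begin{equation}\label{eq:finite}
\sum_{k\in I}\beta_ku_{n,k}+\theta\cdot\partial\rho_n(S_n)\ge\inf_{j,\alpha}B_n(j,\alpha),
\end{equation}
where
\[
B_n(j,\alpha):=\big(\beta_1-\tfrac1n\big)e^j_n(\alpha)+\beta_2\,\iota^j_{n+1}(\alpha)+\beta_3\big(e^j_n(\alpha)-\iota^j_n(\alpha)\big)+\theta\cdot\sigma^j_n(\alpha).
\]
By Lemma~\ref{lem:bounds}~\textit{i)} and \textit{iii)}, there is a constant $C$ such that, for large $n$,
\begin{equation}\label{eq:coercive}
B_n(j,\alpha)\ge\tfrac12\beta_1e^j_n(\alpha)-C\qquad\text{for all }j,\alpha.
\end{equation}
Taking $\beta=(1,0,0)$ and $\theta$ equal to plus or minus a unit vector shows that $\partial\rho_n(S_n)$ is bounded. Pass to a further subsequence on which it converges, to $w$ say. This subsequence is now fixed.

\textit{Step 2: the limit.} For $\beta$ and $\theta$ as in Step~1, choose $(j_n,\alpha_n)$ within $1/n$ of the infimum in \eqref{eq:finite}. The left-hand side of \eqref{eq:finite} converges, so $e_n^{j_n}(\alpha_n)$ is bounded by \eqref{eq:coercive}. Along a further subsequence, $j_n=j$ is constant and $-\frac1n\log(1-\alpha_n)$ converges to some $H\in[0,\infty]$. Lemma~\ref{lem:gibbs} applies to $(n,\alpha_n)$. Since $e_{n+1}\le e_n$, it also applies to $(n+1,\alpha_n)$, with the same $H$ and hence the same $a$. We conclude that
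\begin{equation}\label{eq:support}
\sum_{k\in I}\beta_ku_k+\theta\cdot w\ge\inf_\A\Big\{\sum_{k\in I}\beta_kf_k+\theta\cdot\z\Big\}.
\end{equation}
As $f_1\ge0$, letting $\beta_1\downarrow0$ shows that \eqref{eq:support} also holds for $\beta_1=0$.

\textit{Step 3: separation.} Consider the convex set
\[
\mathcal C:=\big\{(u',w')\in\R^I\times\R^m\,\big|\,\text{for some }\mu\in\M,\ w'=\mu(\z)\text{ and }u'_k\ge\mu(f_k)\text{ for }k\in I\big\}.
\]
We show that it is closed. In each scenario, the exponents in $\A$ form one of the sets $[0,\infty]$, $\{0\}$ or $[0,\bar a)$. In the last case $G\to\infty$ as $a\uparrow\bar a$. For $\bar a=\infty$ this holds because $b=\infty$. For $\bar a<\infty$, a bound on $G=\Lambda'$ would bound $\Lambda$, and monotone convergence would give $\E_j[Te^{\bar aT}]<\infty$, a contradiction. So $G$ has compact sublevel sets in $\A$. The functions $f_k$ are continuous and nonnegative. The function $\z$ is continuous, and it is bounded because $|\z|\le\|\s\|/a$.

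Given a convergent sequence in $\mathcal C$, the associated measures have bounded $\mu(G)$ and are therefore tight. A weak limit point satisfies the conditions defining $\mathcal C$ at the limit, and by (F4) it can be replaced by a finitely supported measure. Thus $\mathcal C$ is closed.

If $((u_k)_{k\in I},w)\notin\mathcal C$, there is $(\beta,\theta)$ such that the left-hand side of \eqref{eq:support} is strictly smaller than the infimum of $\beta\cdot u'+\theta\cdot w'$ over $\mathcal C$. That infimum is then finite, which forces $\beta\ge0$, and it equals the right-hand side of \eqref{eq:support}. This is a contradiction. Hence the point lies in $\mathcal C$, which is the assertion.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:attain}]
Exponential premiums, means and essential suprema under $\P_j$ satisfy Definition~\ref{def:rm}. A distortion risk measure with a nondecreasing, nonnegative weight of integral one is a mixture of ES, and hence coherent. By Assumption~\ref{asm:loss}~\textit{iii)}, there is $\lambda>1$ with $(j,\lambda a)\in\A$ for all atoms of $\mu$. Then $\rho_\mu(\lambda S_n)=n\rho_\mu(\lambda T)<\infty$, so $\rho_\mu$ is viable.

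For the identities, it suffices by linearity to treat one atom, and we drop $j$. The case $a=0$ is immediate. So is $a=\infty$, because equivalent measures have the same essential supremum. Let $0<a<\infty$ and $M:=\E[e^{aT}]$. Then
\[
\rho_\mu(S_n^{i,\delta})=\tfrac1a\log\big(\E[L_{i,\delta}e^{aT}]\,M^{n-1}\big),
\]
which gives the claims on $\rho_\mu$. Also $\rho_{\mu,n}(S_n)=\E[S_ne^{aS_n}]/M^n=nG(a)$.

Let $h(p):=\int_{1-p}^1\gamma_{j,a,n}$, so that $\rho_{\mu,n}(Z)=\int_0^\infty h(\P(Z>y))\,\diff y$ for $Z\ge0$. As $h$ is concave and increasing with $h(0)=0$, it satisfies $|h(p')-h(p)|\le h(p)\,|p'-p|/p$. Since $\P(S_n^{i,\delta}>y)=(1+O(\delta))\,\P(S_n>y)$ uniformly in $y$, we may differentiate under the integral. For $0<y<nb$, we have $t_n(\P(S_n\le y))=y$, and so $h'(\P(S_n>y))=e^{ay}/M^n$. Therefore
\[
\partial\rho_{\mu,n}(S_n)=\int_0^\infty\frac{e^{ay}}{M^n}\,\E[\s\,\Id_{\{S_n>y\}}]\,\diff y=\frac{\E[\s\,e^{aS_n}]}{aM^n}=\z(a).\qedhere
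\]
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:path}]
Define $\sigma_{n,i}(\alpha):=\E[\xi V]=\E[Vv(T)]$, which is bounded uniformly in $n$ and $\alpha$. Lemma~\ref{lem:expand} holds because $\ES_\alpha(Z)\ge\E[\xi Z]$, with equality at $Z=S_n$. In Lemma~\ref{lem:gibbs} only $a<\infty$ occurs, and $\sigma_{n,i}\to z_i(a)$ by \eqref{eq:tv}. As $z_i$ is bounded and continuous, the proof of Theorem~\ref{thm:univ} is unchanged.

In Proposition~\ref{prop:attain}, only the sensitivity of $\rho_{\mu,n}$ for an atom with $a>0$ needs an argument. Let $\zeta:=e^{aS_n}/M^n$. The Hardy--Littlewood inequality and the variational formula for relative entropy give
\[
\E[\zeta Z]\le\rho_{\mu,n}(Z)\le\tfrac1a\log\E[e^{aZ}]+\tfrac1a\E[\zeta\log\zeta]
\]
whenever $Z-S_n$ is bounded. Both bounds are equalities at $Z=S_n$, and both have derivative $z_i(a)$ along the perturbation. The proof of Theorem~\ref{thm:price} does not otherwise involve the form of the perturbations.
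\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:price}]
If each $\rho_n$ is $\tau$-fair at $S_n$, the measure given by Theorem~\ref{thm:univ} lies in $\M_\tau$. Conversely, for $\mu\in\M_\tau$, Proposition~\ref{prop:attain} shows that $\rho_\mu$ is viable, is $\tau$-fair at every $S_n$, and charges $\mu(K)$ per block. It is coherent if $\mu(0<a<\infty)=0$. This proves the first assertion and the sharpness of \textit{i)} and \textit{iii)}.

\textit{i)} Apply Theorem~\ref{thm:univ} to a subsequence that realizes the lower limit of $\rho(S_{n+1})-\rho(S_n)$. By \eqref{eq:u2}, this lower limit is at least $\Pcx(\tau)$. Summing the increments gives the claim.

\textit{ii)} The infimum is at most $\Pfit(\tau)$ for every $n$, as the risk measures $\rho_{\mu,n}$ show. Suppose that it is smaller than some $c<\Pfit(\tau)$ for infinitely many $n$. Coherent $\tau$-fair risk measures with $\rho_n(S_n)<cn$ form a viable sequence, and for them the quantity in \eqref{eq:u1} equals $\rho_n(S_n)/n$. Thus $\mu(G)\le c$ for some $\mu\in\M_\tau$, a contradiction.

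\textit{iii)} Let $\pi_n:=\rho(S_n)/n=\rho(S_n/n)$. By Lemma~\ref{lem:bounds}~\textit{i)} and risk aversion, $(\pi_n)$ is nonnegative and nonincreasing. It is finite from some $n_0$ on, so the constant sequence $(\rho)_{n\ge n_0}$ is viable. The quantity in \eqref{eq:u3} equals $n(\pi_{n-1}-\pi_n)$. Since $\sum_{n>n_0}(\pi_{n-1}-\pi_n)<\infty$ and $\sum 1/n=\infty$, it tends to $0$ along a subsequence. Apply Theorem~\ref{thm:univ} to this subsequence. We obtain $\mu\in\M_\tau$ with $\mu(G-K)=0$, that is, $\mu(0<a<\infty)=0$. By \eqref{eq:u1}, $\inf_n\pi_n\ge\mu(G)=\mu(K)\ge\Pcoh(\tau)$.

In \textit{i)} and \textit{iii)}, $\rho(S_n)/n$ is bounded for large $n$, so an infinite bound excludes existence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:proxy}]
Let $(j,a)\in\A$ with $0<a<\infty$, and put $M_{r,d}:=\E_j[e^{aY_r}\,|\,D_r=d]$ and $M_r:=\sum_dp_r(d)M_{r,d}$. By independence,
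\begin{equation}\label{eq:zrd}
z_{r,d}(j,a)=\frac{M_{r,d}-M_r}{aM_r},\qquad z_{r,d}(j,0)=\E_j[Y_r\,|\,D_r=d]-\E_j[Y_r].
\end{equation}
Hence the measures in \textit{i)}--\textit{iii)} belong to the convex set $\M_0$.

For the converse, let $r$ and $r'$ be in the same class, so that $M_{r,d}=M_{r',d}$ for all $d$. Consider the linear combination of sensitivities
\[
\Delta_{r,r'}:=\sum_dp_{r'}(d)\,z_{r,d}+\sum_dp_r(d)\,z_{r',d}.
\]
It vanishes at $a=0$ and at $a=\infty$. For $0<a<\infty$, \eqref{eq:zrd} gives
\[
\Delta_{r,r'}(j,a)=\frac1a\Big(\frac{M_{r'}}{M_r}+\frac{M_r}{M_{r'}}-2\Big)=\frac{(M_r-M_{r'})^2}{a\,M_rM_{r'}}\ge0.
\]
If $\mu\in\M_0$, then $\mu(\Delta_{r,r'})=0$. So at each atom of $\mu$ with $0<a<\infty$, the numbers $M_r$ have a common value $\bar M$ on each class. The vector $(M_{r,d}-\bar M)_{d\in\mathcal D}$, which is the same throughout the class, is then orthogonal to all $p_r$ of that class. These span $\R^{\mathcal D}$, so the vector is zero. The atom therefore lies in $\mathcal E$, and $\z$ vanishes there.

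As $\z$ also vanishes at $a=\infty$, it follows that $\sum_j\mu(\{(j,0)\})\,\z(j,0)=0$. By \eqref{eq:zrd}, the part of $\mu$ at $a=0$ is either zero or a multiple of a measure of type \textit{i)}. This proves the description of $\M_0$. The three formulas follow because $\mu(K)$ and $\mu(G)$ are linear in $\mu$.

Finally, for the three types, $\rho_\mu(S_n)/n$ equals $\sum_r\sum_jq_j\E_j[Y_r]$, $\sum_r\frac1a\log M_r$ and $b$, respectively. None of these depends on the strictly positive vectors $p_r$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:indep}]
There are no equalizing scenario weights, so $\Psc=\infty$.

\textit{i)} For $b=\infty$, Theorem~\ref{thm:proxy} shows that $\M_0$ consists of the measures in $\M$ supported on $\mathcal E$. The equivalence then follows from Theorem~\ref{thm:price}. The set $\mathcal E$ is the zero set of the continuous function $\z$, and $\z(0)\ne0$, so $\mathcal E$ has a least element if it is nonempty. The two equalities hold because $K$ and $G$ are increasing. For any choice of groups $d_r$, Jensen's inequality gives
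\[
K(a^*)=\sum_r\frac1{a^*}\log\E[e^{a^*Y_r}\,|\,D_r=d_r]\ge\sum_r\E[Y_r\,|\,D_r=d_r].
\]
The last inequality in \textit{i)} is strict because the $p_r$ are strictly positive and the group means differ for some $r$.

\textit{ii)} We have $\Pcoh(0)=b$. Apply Theorem~\ref{thm:price}~\textit{iii)}, and note that $\rho(S_n)\le nb$.

\textit{iii)} Add the further perturbation as a component $m+1$. By Theorem~\ref{thm:univ}, every subsequence has a further subsequence on which \eqref{eq:u0} holds. The first $m$ components of $\mu(\z)$ vanish, which forces $\mu=\delta_{a^*}$. Hence the last component converges to $z_{m+1}(a^*)$ along the whole sequence.
\end{proof}

\end{document}
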